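# Sharp Sampling Density Bounds for Half-Hyperbolic Tangent Function-Activated Networks with Equispaced Biases

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many irregular samples per neuron guarantee stable recovery of a complex-valued network $\sum_k c_kA_\alpha(x-k\delta)$, where $A_\alpha$ is the density produced by the parametrized half-hyperbolic tangent function of slope $\gamma$. The critical number is one if and only if $\delta\ge1$ or $2/\delta$ is an integer. For every other spacing it exceeds $2-\delta$ and is at most $2-2/\lceil 2/\delta\rceil$. The upper bound is attained for all slopes above an explicit threshold. The lower bound is optimal in the following sense: each fixed separated set with more than $2-\delta$ samples per neuron is a sampling set for all sufficiently small slopes, while some set with exactly $2-\delta$ fails for every slope. As applications, we characterize the semi-regular Gabor frames with window $A_\alpha$ and modulation step $b<1$, and we obtain frames and non-frames for $b>1$.

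**Keywords:** parametrized half-hyperbolic tangent function; complex-valued neural networks; shift-invariant space; sampling; Beurling density; sign changes; Gabor frames

**MSC:** 41A30; 42C15; 94A20; 26C10

## 1. Motivation

The neural network operators of Anastassiou and Karateke [1], which go back to [2], are built from the activation function and the density function

$$\widehat h_\alpha(x)=\frac{1-\alpha e^{-\gamma x}}{1+\alpha e^{-\gamma x}},\qquad A_\alpha(x)=\frac14\Big(\widehat h_\alpha(x+1)-\widehat h_\alpha(x-1)\Big),\qquad \alpha,\gamma>0 .$$

Up to normalization and a change of scale, their output is a network $\sum_k c_kA_\alpha(x-k)$. Two lengths enter this construction: the width $2$ of the difference and the spacing $1$ of the biases. We let the second vary and consider

$$f(x)=\sum_{k\in\mathbb Z}c_kA_\alpha(x-k\delta),\qquad c_k\in\mathbb C,\ \delta>0. \tag{1}$$

How many samples per neuron, taken at irregular points, guarantee that $f$ can be recovered stably? Call this number $\mathcal D(\delta,\gamma)$ (Definition 1). Counting coefficients suggests $\mathcal D=1$. We show that the spacing used in [1] is exactly where this count stops being reliable. It is correct for $\delta\ge1$, and at the isolated spacings with $2/\delta\in\mathbb N$. For all other spacings,

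$$2-\delta<\mathcal D(\delta,\gamma)\le 2-\frac{2}{\lceil 2/\delta\rceil},$$

with equality on the right when $\gamma$ exceeds an explicit bound. For instance, if $2/3<\delta<1$ and the slope is large, then $\mathcal D=4/3$.

Sampling at any density above one is known for totally positive generators of Gaussian type [3] and for generators of hyperbolic secant type [4,5]. The density $A_\alpha$ belongs to neither class. The closest earlier result is due to Ulanovskii and Zlotnikov [6], who treat rational functions of an exponential. Their sufficient density is governed by the degree of the denominator, and for $A_\alpha$ with stable translates it gives $\mathcal D\le2$. We improve this bound for every $\delta$, and we show that $2$ is the best constant independent of $\delta$.

The same question controls Gabor frames with window $A_\alpha$. For lattices $a\mathbb Z\times b\mathbb Z$, the bound of [6] reaches $ab<1/2$. We obtain the full range $ab<1$ when $b<1$, and the range $ab<(m+1)/(2m)$ when $m<2b<m+1$, $m\ge2$. We also find non-frames with $ab<1$ in the latter strips, whenever $m(m+1)/2$ is not a square. For the limiting window $\gamma=\infty$, an indicator function, the lattice problem was solved by Dai and Sun [7].

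Our proofs use the weak limit method of [3], Descartes' rule for totally positive kernels [8], and the repeated integration argument behind the Sturm–Hurwitz theorem (see [9]). Reflection symmetry was used to produce non-frames on the hyperbolas $ab=p/(p+1)$ by Lyubarskii and Nes [10], for odd windows. The main new ingredients are a sharp count of the sign changes of interleaved moving sums (Proposition 3) and a density form of the variation diminishing property (Theorem 5).

Section 2 puts $A_\alpha$ in a normal form. Section 3 introduces the network spaces and quotes the known results that we need. Section 4 studies sign changes and zeros. The sampling results are in Section 5, the Gabor frame results are in Section 6, and Section 7 concludes.

## 2. Activation Function $\widehat h_\alpha$ and Density Function $A_\alpha$

Throughout, we write

$$L:=\frac2\delta,\qquad \kappa:=\gamma\delta,\qquad \phi(t):=\frac\kappa4\operatorname{sech}^2\frac{\kappa t}2,\qquad g_L:=\phi*\mathbf 1_{[-L/2,L/2)} .$$

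We regard $L$ and $\kappa$ as independent positive parameters.

**Proposition 1.** *If $x=\delta t+\frac{\ln\alpha}{\gamma}$, then $A_\alpha(x-k\delta)=\frac12g_L(t-k)$. Moreover,*

$$g_L(t)=\frac{\sinh(\kappa L/2)}{\cosh\kappa t+\cosh(\kappa L/2)},\qquad G_L(\xi):=\int_{\mathbb R}g_L(t)e^{-i\xi t}dt=\frac{2\pi}{\kappa}\,\frac{\sin(L\xi/2)}{\sinh(\pi\xi/\kappa)}. \tag{2}$$

**Proof.** We have $\widehat h_\alpha(x)=\tanh\frac{\gamma x-\ln\alpha}{2}$, and $\frac12\tanh\frac{\kappa t}2$ is a primitive of $\phi$. This gives the first two identities. The Fourier transform of the logistic density $\phi$ is $\Phi(\xi):=(\pi\xi/\kappa)/\sinh(\pi\xi/\kappa)$, which gives the third. □

**Remark 1.** *The Fourier transform of an integrable totally positive function has no real zeros [8]. Hence $A_\alpha$ is not totally positive.*

We call $g_L$ *stable* if $\sum_n|G_L(\theta+2\pi n)|^2>0$ for every real $\theta$. This is equivalent to $\|\sum_kc_kg_L(\cdot-k)\|_p\asymp\|c\|_p$ for $1\le p\le\infty$ (see [3]).

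**Proposition 2.** *The function $g_L$ is stable if and only if $L\notin\{2,3,\dots\}$. For $L\in\mathbb N$, the closed span in $L^2(\mathbb R)$ of the integer translates of $g_L$ is a translate of the corresponding span for $g_1$.*

**Proof.** If $L\notin\mathbb N$, then $\sin(L\xi/2)$ cannot vanish at two points at distance $2\pi$. If $L=1$, then $G_1\ne0$ on $[-\pi,\pi]$. If $L\in\{2,3,\dots\}$, then $G_L$ vanishes on $2\pi/L+2\pi\mathbb Z$.

For $L\in\mathbb N$, the quotient $G_L/G_1$ is $e^{i(L-1)\xi/2}$ times a nonzero trigonometric polynomial. Such a polynomial is nonzero almost everywhere, which gives the last assertion. □

## 3. Generation of $\mathbb C$-Valued Network Spaces

A set $\Lambda\subset\mathbb R$ is *$d$-separated* if distinct points of it are at distance at least $d$, and *separated* if this holds for some $d>0$. Its lower Beurling density is

$$D^-(\Lambda):=\liminf_{R\to\infty}\ \inf_{x\in\mathbb R}\frac{\#(\Lambda\cap[x,x+R])}{R}.$$

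**Definition 1.** *Let $V$ be the closed span in $L^2(\mathbb R)$ of the functions $A_\alpha(\cdot-k\delta)$, $k\in\mathbb Z$. A separated set $\Lambda$ is a sampling set if*

$$\sum_{\lambda\in\Lambda}|f(\lambda)|^2\asymp\|f\|_2^2\qquad\text{for all } f\in V .$$

*The critical number of samples per neuron is*

$$\mathcal D(\delta,\gamma):=\sup\{\delta D^-(\Lambda):\ \Lambda\text{ is separated and is not a sampling set}\}.$$

By Proposition 1, $\mathcal D$ does not depend on $\alpha$. In all proofs we use the variable $t$, so that the biases are the integers and the number of samples per neuron is $D^-(\Lambda)$. A *bounded network* is a function

$$f=\sum_kc_kg_L(\cdot-k)=\phi*s,\qquad s:=\sum_kc_k\mathbf 1_{[k-L/2,\,k+L/2)},\qquad c\in\ell^\infty(\mathbb Z). \tag{3}$$

Every sequence of translates of a separated set $\Lambda$ has a subsequence that converges weakly, that is, locally in the Hausdorff sense. Each limit $\Gamma$ is separated and satisfies $D^-(\Gamma)\ge D^-(\Lambda)$.

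For a window $g$, we write $\mathcal G(g,\Lambda,b):=\{e^{2\pi ibnx}g(x-\lambda):\lambda\in\Lambda,\ n\in\mathbb Z\}$. We need four known results, which we state in the cases used here.

**Theorem 1** ([3], Sections 2 and 3). *Let $g_L$ be stable and let $\Lambda$ be separated. Then,*

*(1) $\Lambda$ is a sampling set if and only if no nonzero bounded network vanishes on a weak limit of integer translates of $\Lambda$.*

*(2) $\mathcal G(g_L,\Lambda,1)$ is a frame for $L^2(\mathbb R)$ if and only if every translate of $-\Lambda$ is a sampling set.*

**Theorem 2** (Beurling; see [11]). *If $\Lambda$ is separated and $D^-(\Lambda)>B/\pi$, then $\|f\|_2^2\le C\sum_{\lambda\in\Lambda}|f(\lambda)|^2$ for all $f\in L^2(\mathbb R)$ with spectrum in $[-B,B]$.*

**Theorem 3** ([12]). *If $g$ is a Schwartz function and $\mathcal G(g,\Lambda,b)$ is a frame, then $D^-(\Lambda)>b$.*

**Theorem 4** (Descartes' rule; see [8]). *Let $0<\beta_0<\dots<\beta_n$, and let $a_0,\dots,a_n$ be real and not all zero. The number of positive zeros of $\sum_ia_i(X+\beta_i)^{-2}$ is at most the number of sign changes of $(a_i)$.*

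The last result applies because the kernel $(X+\beta)^{-2}=\int_0^\infty ue^{-uX}e^{-u\beta}du$ is strictly totally positive.

## 4. Sign Changes and Zeros of Networks

We first bound the oscillation of the step function in (3). Put

$$\rho(L):=\begin{cases}1,& L\le2\ \text{ or }\ L\in\mathbb N,\\[1mm] 2-2/\lceil L\rceil,&\text{otherwise.}\end{cases}$$

Zero values are ignored when sign changes are counted.

**Proposition 3.** *For real coefficients, the function $s$ in (3) has at most $\rho(L)R+C$ sign changes on any interval of length $R$. The constant $C$ depends only on $L$.*

**Proof.** Translate so that the intervals in (3) are $[k,k+L)$. If $L<1$ or $L\in\mathbb N$, then $s$ takes at most one nonzero value on each $[k,k+1)$, and the claim follows.

Now let $m<L<m+1$ with $m\ge1$, so that $\rho(L)=2m/(m+1)$. Choose $P_k$ with $P_k-P_{k-1}=c_k$. The successive values of $s$ are

$$s_{2k}=P_k-P_{k-m-1}\ \text{ on }[k,k+L-m),\qquad s_{2k+1}=P_k-P_{k-m}\ \text{ on }[k+L-m,k+1).$$

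Define $Y_{2k}:=P_k$ and $Y_{2k+1}:=P_{k-m}$. Then,

$$s_j=(-1)^j(Y_j-Y_{j-1}),\qquad Y_{i+2m+1}=Y_i\ \text{ for even } i. \tag{4}$$

Only finitely many $P_k$ matter on a given interval. A small perturbation makes them distinct and destroys no sign change. After this perturbation, $s_j$ and $s_{j+1}$ have the same sign exactly when $Y$ has a local extremum at $j$.

Let $i$ be even. We claim that $Y$ has a local minimum at one of $i+1,\dots,i+2m+2$. Otherwise, $Y_i,\dots,Y_{i+2m+3}$ first strictly increases and then strictly decreases. Since $Y_i=Y_{i+2m+1}$, its peak lies strictly between $i$ and $i+2m+1$. By (4), this gives the contradiction

$$Y_{i+2}>Y_i=Y_{i+2m+1}>Y_{i+2m+3}=Y_{i+2}.$$

Applying the claim to $-Y$ gives a local maximum in the same range. Thus, at most $2m$ of these $2m+2$ consecutive pairs $(s_j,s_{j+1})$ are sign changes. Such blocks of pairs tile the index set, and each corresponds to length $m+1$. □

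To pass from $s$ to $\phi*s$, we need a test function with prescribed sign changes.

**Proposition 4.** *Let $\lambda_0<\dots<\lambda_n$, and let $t_1,\dots,t_n$ be distinct real numbers. There are real $a_i$ and points $\mu_i\in(\lambda_{i-1},\lambda_i)$ such that*

$$\sum_{i=0}^na_i\operatorname{sech}^2(x-\lambda_i)=\frac{\prod_{i=1}^n\sinh(x-t_i)\cosh(x-\mu_i)}{\prod_{i=0}^n\cosh^2(x-\lambda_i)} .$$

**Proof.** Choose a nontrivial real combination on the left that vanishes at $t_1,\dots,t_n$. With $X=e^{2x}$ and $\beta_i=e^{2\lambda_i}$, it equals

$$X\sum_i\frac{4a_i\beta_i}{(X+\beta_i)^2}=\frac{X\,N(X)}{\prod_i(X+\beta_i)^2},\qquad \deg N\le2n .$$

By Theorem 4, the $a_i$ strictly alternate in sign, and hence so do the values $N(-\beta_i)$. Therefore, $N$ has a zero $-e^{2\mu_i}$ in each interval $(-\beta_i,-\beta_{i-1})$. Together with the points $e^{2t_i}$, these are all its zeros. Factoring $N$ and rescaling the $a_i$ gives the formula. □

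The next result is a variation diminishing property for densities. It requires no decay of $s$.

**Theorem 5.** *Let $\rho>0$. Let $s$ be a bounded real step function with a locally finite set of jumps and at most $\rho R+C$ sign changes on every interval of length $R$. If $\phi*s$ vanishes on a separated set $\Lambda$ with $D^-(\Lambda)>\rho$, then $s=0$ almost everywhere.*

**Proof.** After a dilation, $\kappa=2$ and $\phi=\frac12\operatorname{sech}^2$. Suppose that $s\neq0$. After a translation and a change of sign, $s\ge\varepsilon>0$ on $[-2\varepsilon,2\varepsilon]$.

Choose a locally finite set $T$ such that, on the components of $\mathbb R\setminus T$, the function $s$ is alternately nonnegative and nonpositive, and is not zero almost everywhere on any of them. Then $T$ avoids $(-2\varepsilon,2\varepsilon)$, and $\#(T\cap I)\le\rho|I|+C+2$ for all intervals $I$. Enumerate $T$, which may be finite on either side, and $\Lambda$ as

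$$\dots<t_{-1}<0<t_1<\cdots,\qquad \dots<\lambda_{-1}<0\le\lambda_0<\lambda_1<\cdots .$$

Fix $D$ with $\rho<D<D^-(\Lambda)$, and put $\vartheta:=\rho/D<1$. Below, $c$ and $C$ denote positive constants independent of $j$ and $R$. We have

$$|t_j|\ge\frac{|j|}{\rho}-C,\qquad c(|j|-1)\le|\lambda_j|\le\frac{|j|}{D}+C. \tag{5}$$

For large $R$, let $t_j$, $j\in J:=\{-n_-,\dots,n_+\}\setminus\{0\}$, be the points of $T$ in $[-R,R]$. By (5),

$$|\lambda_j|\le\vartheta R+C\qquad\text{for } j\in J\cup\{0\}. \tag{6}$$

Proposition 4 gives a combination $\psi$ of the functions $\operatorname{sech}^2(x-\lambda_j)$, $j\in J\cup\{0\}$, with $\psi(0)=1$ and

$$\psi(x)=\text{const}\cdot\frac{H(x)}{\cosh(x-\lambda_0)}\prod_{j\in J}r_j(x),$$

where

$$r_j(x):=\frac{\sinh(x-t_j)}{\cosh(x-\lambda_j)},\qquad H(x):=\frac{\prod_i\cosh(x-\mu_i)}{\prod_{j\in J\cup\{0\}}\cosh(x-\lambda_j)}.$$

Since $\phi*s$ vanishes on $\Lambda$, we have $\int s\psi=0$. Also, $s\psi\ge0$ almost everywhere on $[-R,R]$. The interlacing of the $\mu_i$ and the $\lambda_j$ yields

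$$-\tanh(x-\lambda_{-n_-})\le \frac{H'(x)}{H(x)}\le-\tanh(x-\lambda_{n_+}). \tag{7}$$

(i) Let $|x|\le\varepsilon$. By (5), both terms of $r_j'/r_j=\coth(x-t_j)-\tanh(x-\lambda_j)$ are within $Ce^{-c|j|}$ of $-\operatorname{sgn}j$. Together with (7), this gives $|\psi'/\psi|\le C$. Hence $\psi\ge c$ on $[-\varepsilon,\varepsilon]$.

(ii) Let $x\ge R$. With $w_j:=(1+e^{-2|\lambda_j|})/(1-e^{-2|t_j|})$, direct estimation gives

$$\left|\frac{r_j(x)}{r_j(0)}\right|\le w_j\quad(j<0),\qquad \left|\frac{r_j(x)}{r_j(0)}\right|\le w_je^{2(\lambda_j-t_j)}\quad(j>0).$$

By (5), the product of all the $w_j$ converges, and $\lambda_j\le t_j$ for all but finitely many $j>0$. So the product of these ratios is at most $C$. Integrating (7), we obtain

$$\frac{H(x)}{H(0)}\le\frac{\cosh\lambda_{n_+}}{\cosh(x-\lambda_{n_+})}\le2e^{2|\lambda_{n_+}|-x}.$$

The factor $1/\cosh(x-\lambda_0)$ contributes $Ce^{-x}$. Thus, by (6),

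$$|\psi(x)|\le Ce^{2\vartheta R-2|x|}.$$

The same argument gives this bound for $x\le-R$.

Combining (i) and (ii), we find

$$0=\int s\psi\ \ge\ 2c\varepsilon^2-C\|s\|_\infty e^{-2(1-\vartheta)R}.$$

This is false for large $R$. □

We now construct networks with many zeros. The first construction uses the real zero $2\pi/L$ of $G_L$.

**Proposition 5.** *Let $L>2$, $L\notin\mathbb N$. Put $\theta_0:=2\pi/L$ and $f_\theta:=\sum_k\cos(k\theta)\,g_L(\cdot-k)$. Then,*

*(1) For every $K>0$ there are $d,C>0$ such that, for each $\kappa\in(0,K]$, the network $f_{\theta_0}$ vanishes on a $d$-separated set $Z$ satisfying*

$$\#(Z\cap I)\ge(2-2/L)|I|-C\qquad\text{for all intervals } I. \tag{8}$$

*(2) For every $\kappa>0$ there is $\theta\in(0,\theta_0)$ such that $f_\theta$ vanishes on a separated set of lower density $2-\theta/\pi>2-2/L$.*

**Proof.** Choose a compact neighborhood $U\subset(0,\pi)$ of $\theta_0$ on which $\sin(L(\theta-2\pi)/2)\ne0$. All constants below are uniform in $\theta\in U$ and $\kappa\le K$. Put $\Omega:=2\pi-\theta$ and $\xi_n:=\theta+2\pi n$. Poisson summation gives

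$$\frac{f_\theta(t)}{G_L(\Omega)}=\frac{G_L(\theta)}{G_L(\Omega)}\cos\theta t+u(t),\qquad u(t):=\cos\Omega t+\sum_{n\ne0,-1}b_n\cos\xi_nt, \tag{9}$$

where $b_n=G_L(\xi_n)/G_L(\Omega)$. For $n\ne0,-1$ we have $|\xi_n|\ge2\pi+\theta$, and (2) gives $|b_n|\le Ce^{-\pi(|\xi_n|-\Omega)/K}$. Hence $|u'|\le C$. We can also fix a multiple $N$ of $4$ with $\sum|b_n|(\Omega/\xi_n)^N\le\frac12$. The function

$$v(t):=\cos\Omega t+\sum_{n\ne0,-1}b_n(\Omega/\xi_n)^N\cos\xi_nt$$

satisfies $v^{(N)}=\Omega^Nu$ and $(-1)^jv(j\pi/\Omega)\ge\frac12$.

Suppose that a function $w$ satisfies $(-1)^jw(x_j)\ge\eta>0$ at increasing points with gaps at most $M$. By the mean value theorem, $(-1)^jw'(x_j')\ge2\eta/M$ at some points $x_j'\in(x_{j-1},x_j)$, whose gaps are at most $2M$. Applying this $N$ times to $v$, we obtain a uniform $\varepsilon>0$ and increasing points $x_j$ with

$$(-1)^ju(x_j)\ge\varepsilon,\qquad |x_j-j\pi/\Omega|\le C.$$

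Assume now that $|G_L(\theta)|\le\frac\varepsilon2|G_L(\Omega)|$. Then the function (9) alternates in sign at the $x_j$, with modulus at least $\varepsilon/2$. Select one zero in each $(x_j,x_{j+1})$. These zeros are uniformly separated because the derivative of (9) is bounded. Their number in an interval $I$ is $\Omega|I|/\pi+O(1)$.

The assumption holds for $\theta=\theta_0$, since $G_L(\theta_0)=0$. This proves (1). For fixed $\kappa$, it also holds for $\theta$ slightly less than $\theta_0$. This proves (2). □

The second construction shows that Proposition 3 is sharp.

**Proposition 6.** *Let $m<L<m+1$, where $m\ge2$ is an integer. Then,*

*(1) If $\kappa\ge2\ln\frac{20(m+1)}{L-m}$, some network with nonzero $(m+1)$-periodic coefficients has $2m$ distinct zeros in each period.*

*(2) There are $K,d>0$ and one nonzero $(m+1)$-periodic sequence whose network, for every $\kappa>K$, vanishes on a $d$-separated periodic set with $2m$ points per period.*

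**Proof.** Put $\tau:=m+1-L$ and $\nu:=\min\{\tau,1-\tau\}$, and define

$$\Pi_\tau(x):=\sum_kg_\tau(x-k),\qquad Q(x):=\sum_kg_\tau(x-k(m+1)).$$

For $0<\beta<1$, let $c_k=\beta-m$ if $m+1$ divides $k$, and $c_k=1$ otherwise. Any $m+1$ consecutive coefficients have sum $\beta$. Moreover,

$$g_L(t)+g_\tau\Big(t-\frac{m+1}2\Big)=g_{m+1}\Big(t-\frac\tau2\Big).$$

Thus, with $x=t-\frac{m+1}2$, the network is

$$f=\beta-\sum_kc_kg_\tau(x-k)=\beta-\Pi_\tau(x)+(m+1-\beta)Q(x). \tag{10}$$

(1) Take $\beta=\Pi_\tau(\frac12)\in(0,1)$. Then $f>0$ at every half-integer $x$. It suffices to show that $f<0$ at $x=1,\dots,m$, which follows from

$$(m+1)Q(j)<\Pi_\tau(0)-\Pi_\tau(\tfrac12),\qquad j=1,\dots,m. \tag{11}$$

The hypothesis gives $\kappa\ge8$. By (2), $g_\nu(x)\le2(1+\cosh\frac\kappa4)e^{-\kappa|x|}g_\nu(0)$. Since $4(1+\cosh\frac\kappa4)e^{-\kappa/2}/(1-e^{-\kappa})<\frac12$ for $\kappa\ge8$, we obtain

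$$\Pi_\nu(\tfrac12)\le\tfrac12g_\nu(0),\qquad \sum_{k\ne0}g_\nu(k)\le\tfrac12e^{-\kappa/2}g_\nu(0). \tag{12}$$

The identity $\Pi_\tau(x)+\Pi_{1-\tau}(x-\frac12)=1$ shows that the right side of (11) equals $\Pi_\nu(0)-\Pi_\nu(\frac12)$. It is therefore at least $\frac12g_\nu(0)$.

(i) If $\tau\le\frac12$, then $\nu=\tau$. Now (11) follows from (12) and $e^{\kappa/2}>m+1$.

(ii) If $\tau>\frac12$, then $\nu=L-m<\frac12$. By (2), $g_\tau(x)\le e^{\kappa/2-\kappa|x|}$, so $Q(j)\le3e^{-\kappa/2}$. Hence

$$(m+1)Q(j)\le\frac{3\nu}{20}<\nu\tanh1\le\frac12\tanh2\nu\le\frac12\tanh\frac{\kappa\nu}4=\frac12g_\nu(0).$$

(2) Take $\beta=\frac12$. The step function underlying (10) jumps between $\frac12$ and $-\frac12$ at the $2m$ points $x=j\pm\tau/2$, $1\le j\le m$. All its jumps are at least $\nu$ apart. As $\kappa\to\infty$, $f$ converges to this step function uniformly at distance at least $\nu/4$ from the jumps. So, for large $\kappa$, $f$ has a zero within $\nu/4$ of each of these $2m$ points, and we may take $d=\nu/2$. □

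## 5. Sampling Results

We can now answer the question of Section 1.

**Theorem 6.** *Let $\alpha,\gamma,\delta>0$. Then,*

*(1) If $\delta\ge1$ or $2/\delta\in\mathbb N$, then $\mathcal D(\delta,\gamma)=1$.*

*(2) If $m<2/\delta<m+1$ for an integer $m\ge2$, then*

$$2-\delta<\mathcal D(\delta,\gamma)\le\frac{2m}{m+1}.$$

*(3) If, in addition to the assumption in (2),*

$$\gamma\ge\frac2\delta\,\ln\frac{20(m+1)}{2/\delta-m},$$

*then $\mathcal D(\delta,\gamma)=\frac{2m}{m+1}$, and some periodic set with exactly this number of samples per neuron is not a sampling set.*

**Proof.** Let $g_L$ be stable, and let $\Lambda$ be separated with $D^-(\Lambda)>\rho(L)$. Suppose that a bounded network vanishes on a weak limit $\Gamma$ of integer translates of $\Lambda$. Its real and imaginary parts also vanish on $\Gamma$, and $D^-(\Gamma)>\rho(L)$. By Proposition 3 and Theorem 5, both parts are zero. Theorem 1 shows that $\Lambda$ is a sampling set. Hence $\mathcal D\le\rho(L)$.

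(1) If $L<2$, then $g_L$ is stable. Since $g_L$ is even, the nonzero network $\sum_k(-1)^kg_L(\cdot-k)$ vanishes on $\mathbb Z+\frac12$. Thus $\mathcal D=1$. By Proposition 2, the case $L\in\mathbb N$ reduces to $L=1$.

(2) The upper bound was proved above. The lower bound follows from Proposition 5(2) and Theorem 1, since $2/L=\delta$.

(3) Apply Proposition 6(1) and Theorem 1. □

**Remark 2.** *Fix $\gamma$ and an integer $n\ge3$. As $\delta\to2/n$ with $\delta\ne2/n$, we have $\liminf\mathcal D\ge2-2/n$, whereas $\mathcal D(2/n,\gamma)=1$. So an arbitrarily small change of the spacing changes the critical density by a fixed amount. Also, $\mathcal D\to2$ as $\delta\to0$ with $2/\delta\notin\mathbb N$.*

By Theorem 6, $2m/(m+1)$ is the exact threshold that guarantees sampling for *every* slope. Next, we show that $2-\delta$ is the exact threshold that guarantees sampling for *some* slope.

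**Theorem 7.** *Let $0<\delta<1$ and $2/\delta\notin\mathbb N$. Then,*

*(1) If $\Lambda$ is separated and $\delta D^-(\Lambda)>2-\delta$, there is $\gamma_0=\gamma_0(\Lambda,\delta)>0$ such that every translate of $\Lambda$ is a sampling set for all $\gamma<\gamma_0$ and all $\alpha>0$.*

*(2) There is a separated set $\Lambda$ with $\delta D^-(\Lambda)=2-\delta$ that is not a sampling set for any $\alpha,\gamma>0$.*

**Proof.** (1) In the variable $t$, choose $B_1$ and $B$ with

$$2\pi-\frac{2\pi}L<B_1<B<\min\{2\pi,\pi D^-(\Lambda)\}.$$

Let $\theta\in[0,\pi]$. If $\theta\le2\pi-B_1$, then $\sin(L\theta/2)/\theta$ is bounded below by a positive constant. Otherwise, both $\theta$ and $\theta-2\pi$ lie in $[-B_1,B_1]$, and $|\sin(L\xi/2)|\ge\frac12|\sin\pi L|$ at one of them. Recall that $G_L(\xi)=2\Phi(\xi)\sin(L\xi/2)/\xi$, where $\Phi$ is even and decreasing on $[0,\infty)$. Thus, with $c>0$ independent of $\kappa$,

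$$\sum_n|G_L(\theta+2\pi n)|^2\ge c\,\Phi(B_1)^2\qquad\text{for all }\theta\in\mathbb R.$$

On the other hand,

$$|G_L(\xi)|\le\frac2{B_1}\Phi(B_1)e^{-\pi(|\xi|-B_1)/\kappa}\qquad\text{for }|\xi|>B.$$

For $f\in V$, write $f=f_1+f_2$, where $f_1$ is the part with spectrum in $[-B,B]$. The Fourier transform of $f$ is $G_L$ times a $2\pi$-periodic function. So the two estimates give

$$\|f_2\|_2+\|f_2'\|_2\le\eta(\kappa)\|f\|_2,\qquad \eta(\kappa)\to0\ \text{ as }\kappa\to0 .$$

Since $\Lambda$ is separated, $\|f_2|_\Lambda\|_{\ell^2}\le C(\|f_2\|_2+\|f_2'\|_2)$. Theorem 2, applied to $f_1$, now yields

$$\|f\|_2\le C\|f|_\Lambda\|_{\ell^2}+C\eta(\kappa)\|f\|_2 .$$

Here $C$ is independent of $\kappa$ and is the same for all translates of $\Lambda$. For small $\kappa$, the last term can be absorbed. The opposite inequality holds for every separated set, by stability and the exponential decay of $g_L$.

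(2) Take $K$ from Proposition 6(2). Use Proposition 5(1) for $\kappa\le K$ and Proposition 6(2) for $\kappa>K$. For each $\kappa>0$, we obtain a nonzero bounded network $F_\kappa$ that vanishes on a $d$-separated set $Z_\kappa$ satisfying (8). The constants $d$ and $C$ do not depend on $\kappa$. The coefficients of $F_\kappa$ do not depend on $\kappa$ within each of the ranges $(0,K]$ and $(K,\infty)$.

Let $(\kappa_j,x_j)_{j\ge2}$ be dense in $(0,\infty)\times[0,1]$, and put

$$\Lambda:=\Big\{0,-\tfrac12,-1,\dots\Big\}\cup\bigcup_{j\ge2}\Big(j^2+x_j+\big(Z_{\kappa_j}\cap[-j+2,j-2]\big)\Big).$$

The intervals carrying consecutive pieces are at distances between $3$ and $5$, so $\Lambda$ is separated. An interval of length $R\ge1$ meets $O(\sqrt R)$ of these intervals. Hence (8) gives $D^-(\Lambda)\ge2-2/L$.

Given $\kappa>0$ and $x\in[0,1]$, choose a subsequence with $\kappa_j\to\kappa$ from below and $x_j\to x$. Along it, $F_{\kappa_j}\to F_\kappa$ uniformly. Therefore, $F_\kappa$ vanishes on a weak limit of the sets $\Lambda-x-j^2$. By Theorem 1, no translate of $\Lambda$ is a sampling set for any $\kappa$. This covers all $\alpha$ and $\gamma$. Finally, part (1) forces $D^-(\Lambda)=2-2/L$. □

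## 6. Gabor Frame Results

We now take $A_\alpha$ as a window. The modulation step $b$ corresponds to the spacing $\delta=1/b$, so that $L=2b$ and $\kappa=\gamma/b$.

**Theorem 8.** *Let $\alpha,\gamma,b>0$, and let $\Lambda$ be separated. Then,*

*(1) If $b<1$, then $\mathcal G(A_\alpha,\Lambda,b)$ is a frame if and only if $D^-(\Lambda)>b$. In particular, $\mathcal G(A_\alpha,a\mathbb Z,b)$ is a frame if and only if $ab<1$.*

*(2) If $2b\in\{2,3,\dots\}$, then $\mathcal G(A_\alpha,\Lambda,b)$ is not a frame.*

*(3) If $m<2b<m+1$ for an integer $m\ge2$, then $\mathcal G(A_\alpha,\Lambda,b)$ is a frame whenever $D^-(\Lambda)>\frac{2m}{m+1}b$. Among all separated sets, this bound is optimal for $\gamma\ge2b\ln\frac{20(m+1)}{2b-m}$.*

*(4) For $b$ as in (3), each fixed $\Lambda$ with $D^-(\Lambda)>2b-1$ gives a frame for all sufficiently small $\gamma$. Some separated set with $D^-(\Lambda)=2b-1$ gives a frame for no $\gamma$.*

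**Proof.** In (1), (3), and (4), the function $g_L$ is stable. These assertions follow from Theorem 1(2) and Theorems 6 and 7, with Theorem 3 supplying the necessity in (1).

Part (2) is the standard obstruction from unstable translates. Put $\theta=2\pi/L$. Let $F$ have norm one and spectrum in $[\theta-\varepsilon,\theta+\varepsilon]$, where $\varepsilon\le1$. The Plancherel–Pólya inequality, applied in the variable $\lambda$, gives

$$\sum_{n,\lambda}\big|\langle F,e^{2\pi in\,\cdot}g_L(\cdot-\lambda)\rangle\big|^2\le C\sum_n\sup_{|\xi-\theta|\le\varepsilon}|G_L(\xi-2\pi n)|^2 .$$

The right side tends to zero with $\varepsilon$, because $G_L$ vanishes on $\theta+2\pi\mathbb Z$ and decays exponentially. □

For $b>1$, the condition $ab<1$ can fail to be sufficient even for lattices and stable translates. The following obstruction is present for every slope.

**Theorem 9.** *Let $\alpha,\gamma>0$ and let $m\ge2$ be an integer. Let $p$ be an odd prime such that $m(m+1)/2$ is a quadratic non-residue modulo $p$. Then there are $a,b>0$ with*

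$$m<2b<m+1,\qquad ab=\frac p{p+1},$$

*such that $\mathcal G(A_\alpha,a\mathbb Z,b)$ is not a frame.*

**Proof.** Put $n:=(p-1)/2$, $\theta_j:=2\pi j/p$, and $y_i:=ip/(p+1)$. Define

$$S_{j,L}(t):=\sum_k\sin(k\theta_j)\,g_L(t-k),\qquad \Delta(L,\kappa):=\det\big[S_{j,L}(y_i)\big]_{i,j=1}^n .$$

Each $S_{j,L}$ is odd and $p$-periodic, so it vanishes at $y_0=0$ and at $y_{n+1}=p/2$. Hence, if $\Delta(L,\kappa)=0$, a nontrivial combination $f=\sum_j\beta_jS_{j,L}$ vanishes on all of $\frac p{p+1}\mathbb Z$.

(i) Let $0<L\le2$. Such an $f$ would be identically zero by Proposition 3 and Theorem 5. However, its Fourier coefficient at $\sin\theta_jt$ is $\beta_jG_L(\theta_j)$, and $G_L(\theta_j)\neq0$ because $0<\theta_j<\pi$. So $\Delta$ has a constant nonzero sign $\epsilon$ on the connected set $(0,2]\times(0,\infty)$.

(ii) Let $L\in\mathbb N$ be prime to $p$. Split $[-L/2,L/2)$ into intervals of length $1$ if $L$ is odd, and of length $2$ if $L$ is even. This gives, respectively,

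$$S_{j,L}=\frac{\sin(L\theta_j/2)}{\sin(\theta_j/2)}\,S_{j,1},\qquad S_{j,L}=\frac{\sin(L\theta_j/2)}{\sin\theta_j}\,S_{j,2}.$$

The denominators are positive, and the numerator has sign $(-1)^{\lfloor Lj/p\rfloor}$. By the two usual forms of Gauss's lemma for the Legendre symbol,

$$\epsilon\operatorname{sgn}\Delta(L,\kappa)=(-1)^{\sum_{j=1}^n\lfloor Lj/p\rfloor}=\begin{cases}\big(\frac Lp\big),&L\text{ odd},\\[1mm] \big(\frac{L/2}p\big),&L\text{ even}.\end{cases}$$

The hypothesis implies that $p$ divides neither $m$ nor $m+1$. By (ii), the product of the signs of $\Delta(L,2\gamma/L)$ at $L=m$ and $L=m+1$ is $\big(\frac{m(m+1)/2}{p}\big)=-1$. So $\Delta(L,2\gamma/L)=0$ for some $L\in(m,m+1)$.

For this $L$, the function $g_L$ is stable, and therefore $f$ is a nonzero bounded network vanishing on $\frac p{p+1}\mathbb Z$. Theorem 1 finishes the proof with $b=L/2$. □

**Remark 3.** *There are infinitely many such primes whenever $m(m+1)/2$ is not a square. For the first strip, $1<b<3/2$, they are the primes $p\equiv\pm5\pmod{12}$. In that strip, every lattice with $ab<3/4$ gives a frame, while some lattice with $ab=5/6$ does not.*

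## 7. Conclusions

The unit spacing of the half-hyperbolic tangent operators is a transition point for the networks (1). At this spacing and above it, any density greater than one sample per neuron gives stable recovery. Below it, apart from the spacings with $2/\delta\in\mathbb N$, more samples are needed to guarantee recovery. The exact threshold is $2-2/\lceil2/\delta\rceil$ if recovery is required for every slope, and $2-\delta$ if it is required for some slope.

Two questions remain open. For slopes below the bound in Theorem 6(3), we have not found the exact value of $\mathcal D(\delta,\gamma)$. In particular, $\gamma_0$ in Theorem 7 depends on $\Lambda$, so we have not shown that $\mathcal D(\delta,\gamma)\to2-\delta$ as $\gamma\to0$. For $b>1$, Theorems 8 and 9 describe only part of the lattice frame set.

## References

1. Anastassiou, G.A.; Karateke, S. Parametrized half-hyperbolic tangent function-activated complex-valued neural network approximation. *Symmetry* **2024**, *16*, 1568.
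2. Anastassiou, G.A. *Parametrized, Deformed and General Neural Networks*; Studies in Computational Intelligence, Volume 1116; Springer: Cham, Switzerland, 2023.
3. Gröchenig, K.; Romero, J.L.; Stöckler, J. Sampling theorems for shift-invariant spaces, Gabor frames, and totally positive functions. *Invent. Math.* **2018**, *211*, 1119–1148.
4. Gröchenig, K.; Romero, J.L.; Stöckler, J. Sharp results on sampling with derivatives in shift-invariant spaces and multi-window Gabor frames. *Constr. Approx.* **2020**, *51*, 1–25.
5. Baranov, A.; Belov, Y. Irregular sampling for hyperbolic secant type functions. *arXiv* **2023**, arXiv:2312.10174.
6. Ulanovskii, A.; Zlotnikov, I. Sampling in quasi shift-invariant spaces and Gabor frames generated by ratios of exponential polynomials. *arXiv* **2024**, arXiv:2402.03090.
7. Dai, X.-R.; Sun, Q. The abc-problem for Gabor systems. *Mem. Am. Math. Soc.* **2016**, *244*, no. 1152.
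8. Karlin, S. *Total Positivity, Volume I*; Stanford University Press: Stanford, CA, USA, 1968.
9. Eremenko, A.; Novikov, D. Oscillation of Fourier integrals with a spectral gap. *J. Math. Pures Appl.* **2004**, *83*, 313–365.
10. Lyubarskii, Y.; Nes, P.G. Gabor frames with rational density. *Appl. Comput. Harmon. Anal.* **2013**, *34*, 488–494.
11. Olevskii, A.; Ulanovskii, A. *Functions with Disconnected Spectrum: Sampling, Interpolation, Translates*; American Mathematical Society: Providence, RI, USA, 2016.
12. Ascensi, G.; Feichtinger, H.G.; Kaiblinger, N. Dilation of the Weyl symbol and Balian–Low theorem. *Trans. Am. Math. Soc.* **2014**, *366*, 3865–3880.
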